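# On relaxation with non-tilted ellipsoids: nearly linear time for linear inequalities at fixed relative accuracy and polynomial range

Claude

*Autonomous unpublished manuscript*

Telgen showed that the relaxation method for linear inequalities is finite but exponential. He suggested a method based on non-tilted (axis-parallel) ellipsoids, whose performance would depend on sparsity. We give a method of this kind.

Let $Ax\le b$, $x\ge0$ have $N$ nonzero coefficients of arbitrary signs and sizes. Suppose it has a solution for which the nonzero entries of $(1,x)$ lie within a factor $U$ of each other. In $O(N\varepsilon^{-2}\log 2NU)$ deterministic operations the method finds a point that is feasible after a relative change of at most $\varepsilon$ in each coefficient. This extends the nearly linear bounds known for packing and covering to arbitrary sign patterns. If such a solution remains feasible under all relative changes of size $\varepsilon$ in its coordinates, an exact solution is found within the same bound, and the variables may be unrestricted in sign.

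## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [17] corrects one violated constraint at a time and never alters the matrix. Telgen [20] proved that it decides feasibility in $2^{O(L)}$ iterations, where $L$ is the length of the data, and that exponentially many may be needed. He closed by proposing a compromise with the ellipsoidal method: ellipsoids with axes parallel to the coordinate axes. These keep the iterations sparse, but he gave no bound on the work they would require.

Much has since been learned about one special case. For packing and covering systems, in which the coefficients of each constraint have one sign, a fixed relative accuracy can be reached in nearly linear time, whatever the sizes of the coefficients [16,21,22]. For general signs we know of no comparable result. Relaxation and multiplicative weights methods [2] have bounds polynomial in a width or condition number, which bad scaling alone can make exponential in $L$. Polynomial methods such as [5,9] solve systems of linear equations, and their bounds on sparse problems are far from linear.

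We show that no restriction on the signs is needed. Any system $Ax\le b$, $x\ge0$ with $N$ nonzero coefficients and a solution of range at most $U$ can be solved to componentwise relative accuracy $\varepsilon$ in

$$O(N\varepsilon^{-2}\log 2NU)$$

operations. Range and accuracy are defined in Section 2. For fixed $\varepsilon$ and polynomially bounded $U$ this is $O(N\log N)$. For feasible systems with integer data one may always take $\log_2 U\le L$. The work is therefore exponential only in the number of significant digits requested. It is not a polynomial algorithm for exact linear programming.

Section 2 describes the method and Section 3 bounds its number of iterations. Section 4 contains the main result. Section 5 treats exact solutions, the best diagonal scaling, and systems that are tightened over time. Section 6 gives lower bounds.

## 2. The non-tilted relaxation method

We study the system

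$$Ax\le b,\qquad x\ge0, \tag{2.1}$$

where $A$ is $m\times n$. An equation counts as two inequalities. Let $N$ be the number of nonzero entries of $(A,b)$, which we assume has no zero row or column. Absolute values of vectors and matrices are taken entrywise. Throughout, $0<\varepsilon\le\frac12$ and $U$ is a positive integer.

A point $x\ge0$ is an *$\varepsilon$-solution* if

$$Ax-b\le\varepsilon(|A|x+|b|). \tag{2.2}$$

Equivalently, $x$ is feasible after each entry of $A$ and $b$ is changed by at most a fraction $\varepsilon$ of its own size. In particular, zeros stay zero. This is the componentwise backward error of Oettli and Prager [19], and it does not depend on the units of the constraints or of the variables. If a constraint is written with nonnegative terms on both sides, (2.2) says that it holds up to a factor $(1+\varepsilon)/(1-\varepsilon)$.

The *range* of a nonzero vector is the ratio of the largest to the smallest absolute value of its nonzero entries. By the range of a solution $x$ of $Ax\le b$ we mean the range of $(1,x)$.

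Put $H=(-b,A)$, with rows $H_i^{\mathrm T}$ and entries $h_{ij}$, $j=0,\dots,n$. We work with the homogeneous system $Hw\le0$, $w\ge0$.

*Initialize:* Set $w=(1,\dots,1)$ and $K=4(n+1)^2U^2$.

*Step 1:* If $w_0=0$, stop with failure. If $Hw\le\varepsilon|H|w$, stop and return $x=(w_1,\dots,w_n)/w_0$.

*Step 2:* Choose any $i$ with $H_i^{\mathrm T}w>\varepsilon|H_i|^{\mathrm T}w$, and set $\mu=\varepsilon/(2\max_j|h_{ij}|w_j)$.

*Step 3:* For each $j$ compute

$$\hat w_j=\frac{w_j}{1+\mu h_{ij}w_j}. \tag{2.3}$$

Replace $w_j$ by $0$ if $\hat w_j<1/K$, and by $\min\{1,\hat w_j\}$ otherwise. Return to Step 1.

Formula (2.3) can be written as $\hat w=w-\mu DH_i$ with $D=\operatorname{diag}(w_j\hat w_j)$. It is thus a relaxation step in the metric of a non-tilted ellipsoid whose axes are roughly proportional to the current coordinates.

Several ingredients have a history. Formula (2.3) is a step of the type introduced by Bregman [6], taken for the function $-\sum\ln w_j$. Censor and Lent [7] studied row-action methods for this function.

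Grigoriadis and Khachiyan [13] used logarithmic potentials to remove the width from bounds for resource sharing. Nesterov [18] used barriers to maximize positive concave functions to relative accuracy. Inequality (3.2) below is the one behind regret bounds for the logarithmic barrier, as in [11].

Chubanov [9] shrinks upper bounds on the variables and discards a variable when its bound becomes very small. We do the same, but without his projections onto the null space of the matrix.

Diagonal metrics that compete with the best fixed one appear in online learning [10] and in smooth strongly convex minimization [15].

The delayed updates of Section 4 follow an idea used for packing and covering by Young [22] and by Chekuri and Quanrud [8].

The main new observation is that, under the test (2.2), the logarithmic potential bounds the total relative movement of the variables, whatever the signs in $H$. If each variable is weighted by the length of its column, the same potential pays for all the work, including the search for violated constraints.

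## 3. Finiteness

We analyse a more general process, which allows weights, delays and rounding. Fix positive integers $c_0,\dots,c_n$ and put

$$C=\sum_j c_j,\qquad K=4C^2U^2.$$

Variable $j$ has a value $w_j$, initially $1$, and two accumulators $f_j,g_j$, initially $0$. It is *live* while $w_j>0$. Two operations may be performed in any order.

A *push* uses a row with $H_i^{\mathrm T}w>\varepsilon|H_i|^{\mathrm T}w$ and a number $\mu>0$. For every $j$ it adds $\mu|h_{ij}|w_j$ to $f_j$ and $\mu h_{ij}w_j$ to $g_j$. It leaves $w$ unchanged, and it is permitted only if afterwards

$$f_j\le\varepsilon c_j/2\qquad\text{for all } j. \tag{3.1}$$

Its *size* is $\mu|H_i|^{\mathrm T}w$, the total amount added to the $f_j$.

A *settlement* of a live variable $j$ computes $\hat w_j=w_j/(1+g_j/c_j)$ and replaces $w_j$ by

(a) $0$, if $\hat w_j<1/K$;

(b) $1$, if $\hat w_j\ge1$;

(c) any number between $\hat w_j$ and $\min\{1,\ \hat w_j(1+\varepsilon f_j/(4c_j))\}$, otherwise.

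It then resets $f_j$ and $g_j$ to zero.

At all times $|g_j|\le f_j\le c_j/4$, and live variables lie in $[1/K,1]$. Let $F$ be the total size of the pushes so far. Let $\Gamma$ be the sum of the nonnegative numbers $c_j(1-1/\hat w_j)$ over the settlements of type (b) so far.

**Lemma 3.1.** *At all times $\varepsilon F/4+\Gamma\le C\ln 2K$.*

**Proof.** For a live variable put

$$\varphi_j=c_j\ln(1/w_j)+g_j-\tfrac34\varepsilon f_j,$$

and for any other put $\varphi_j=c_j\ln2K$. In the first case $\varphi_j\le c_j\ln K+c_j/4\le c_j\ln 2K$. Hence $\Phi=\sum_j\varphi_j$, which starts at zero, never exceeds $C\ln2K$.

A push increases $\Phi$ by

$$\mu\left(H_i^{\mathrm T}w-\tfrac34\varepsilon|H_i|^{\mathrm T}w\right),$$

which is at least $\varepsilon/4$ times its size.

Now consider a settlement. We have $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, and $g_j^2/c_j\le\varepsilon f_j/2$ by (3.1). In terms of the values before the settlement, this gives

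$$c_j\ln(1/\hat w_j)\ \ge\ c_j\ln(1/w_j)+g_j-g_j^2/c_j\ \ge\ \varphi_j+\varepsilon f_j/4. \tag{3.2}$$

In case (a), $\varphi_j$ moves to its upper bound and so does not decrease. In case (c), its new value is at least $c_j\ln(1/\hat w_j)-\varepsilon f_j/4$, so by (3.2) it does not decrease either. In case (b), its new value is zero, and by (3.2) the increase is at least $c_j\ln\hat w_j\ge c_j(1-1/\hat w_j)$.

Adding up the increases gives $\Phi\ge\varepsilon F/4+\Gamma$. ∎

Lemma 3.1 holds whether or not the system is feasible. Next we show that no solution of range at most $U$ is lost. For live $j$ define

$$s_j=(c_j+g_j)/w_j>0.$$

**Lemma 3.2.** *Let $z\ge0$ have largest entry $1$ and range at most $U$. Suppose $H_i^{\mathrm T}z\le0$ for every row pushed so far. Then every $j$ with $z_j>0$ is live, and*

$$\sum_{j\text{ live}}s_jz_j\le C+\Gamma. \tag{3.3}$$

**Proof.** We use induction on the number of operations. Both claims hold initially.

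A push adds $\mu h_{ij}$ to $s_j$ for every live $j$. Since $z$ vanishes on the other variables, the left side of (3.3) changes by $\mu H_i^{\mathrm T}z\le0$.

Just before a settlement, $s_j=c_j/\hat w_j$. In case (c), $s_j$ does not increase. In case (b) it increases by $c_j(1-1/\hat w_j)$. This is also the increase of $\Gamma$, and $z_j\le1$, so (3.3) is preserved.

In case (a) we have $s_j>K$. By (3.3) and Lemma 3.1,

$$z_j<\frac{C(1+\ln2K)}{K}\le\frac1U,$$

where the last step uses $1+\ln(8t^2)\le4t$ for $t=CU\ge1$. The nonzero entries of $z$ are at least $1/U$, so $z_j=0$. Both claims therefore survive the removal of $j$. ∎

An iteration of the method of Section 2 is a push with all $c_j=1$, followed by a settlement of every live variable without rounding. Between iterations $s_j=1/w_j$. So every $z$ as in Lemma 3.2 lies in the simplex $\sum z_j/w_j\le r$, $z\ge 0$, in the live coordinates, where $r=C(1+\ln 2K)$. It therefore lies in the non-tilted ellipsoid with semi-axes $rw_j$ about the origin. While all variables are live, $\Phi$ is the decrease in the logarithm of the volume of this ellipsoid. The cuts are applied to the simplex, so, unlike in the ellipsoidal method, a new ellipsoid need not cover the uncut part of the old one.

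**Theorem 3.3.** *For any choice of rows in Step 2, the method of Section 2 stops within $8(n+1)\varepsilon^{-2}\ln2K$ iterations. Either it returns an $\varepsilon$-solution, or (2.1) has no solution of range at most $U$.*

**Proof.** Every push has size at least $\varepsilon/2$, and $F\le4(n+1)\varepsilon^{-1}\ln2K$ by Lemma 3.1. A returned point satisfies (2.2) by Step 1. If $x$ is a solution of range at most $U$, Lemma 3.2 applies to a positive multiple of $(1,x)$, so $w_0$ remains positive. ∎

The parameter $U$ can be chosen in three ways.

(i) Suppose the data are integers, and let $\Delta\le2^L$ be the largest absolute value of a subdeterminant of $(A,b)$. If (2.1) is feasible, its feasible set has a vertex, which has range at most $\Delta$ by Cramer's rule. With $U\ge\Delta$, failure proves infeasibility.

(ii) If a solution is known to exist, one may start with $U=2N$ and square $U$ after each failure. The logarithms grow geometrically, so this changes the bound of Theorem 4.1 below only by a constant factor.

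(iii) Suppose only that some solution has all coordinates at most $V$, where $V\ge1$, and let $0<\delta\le1$. Setting its coordinates below $\delta$ to zero gives a solution of $Ax\le b+\delta|A|\mathbf 1$ of range at most $V/\delta$. Small coordinates can thus be traded for an absolute tolerance $\delta$, which enters the bounds only logarithmically.

## 4. Improving the method

Theorem 3.3 does not yet give nearly linear time. Finding a violated row may take $N$ operations, and Step 3 may make negligible changes to many variables. Delaying the settlements removes both costs.

We count arithmetic operations, comparisons, and roundings to an integer or to a power of two.

**Theorem 4.1.** *There is a deterministic algorithm that, in $O(N\varepsilon^{-2}\log2NU)$ operations and with $O(N)$ stored numbers, either returns an $\varepsilon$-solution of (2.1) or correctly reports that there is no solution of range at most $U$. If the data are integers of absolute value at most $M$, all numbers used have $O(\log(NUM/\varepsilon))$ bits.*

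**Proof.** Reducing $\varepsilon$ by a factor less than two, we may assume it is a power of two. Let $c_j$ be the number of nonzero entries in column $j$ of $H$. Then $C=N$ and $K=4N^2U^2$. We carry out the process of Section 3 with these weights.

*Stored data.* For each row we keep the residual

$$r_i=H_i^{\mathrm T}w-\varepsilon|H_i|^{\mathrm T}w$$

and the sum $y_i$ of the numbers $\mu$ used in its pushes. The rows with $r_i>0$ are kept in a doubly linked list.

Each nonzero entry $(i,j)$ of a live column has a *period* $p_{ij}$. This is the power of two determined by

$$\varepsilon/16<p_{ij}|h_{ij}|w_j\le\varepsilon/8. \tag{4.1}$$

The entries of a row are grouped by period, and the nonempty groups form a doubly linked list in increasing order. Each entry also has a mark $y_{ij}$, initially zero.

Instead of $f_j,g_j$ we store their reported parts $\tilde f_j,\tilde g_j$. To *report* entry $(i,j)$ means to add $(y_i-y_{ij})|h_{ij}|w_j$ to $\tilde f_j$, to add $(y_i-y_{ij})h_{ij}w_j$ to $\tilde g_j$, and to set $y_{ij}=y_i$. All entries of a column will be reported before it is settled, and $\tilde f_j,\tilde g_j$ are then reset. Consequently

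$$f_j=\tilde f_j+\sum_i(y_i-y_{ij})|h_{ij}|w_j \tag{4.2}$$

at all times, with a similar formula for $g_j$. The initial construction takes $O(N\log2N)$ operations.

*An iteration.* Stop as in Step 1 if $w_0=0$ or if no $r_i$ is positive. Otherwise take a row with $r_i>0$ and proceed as follows.

1. Let $p$ be the smallest period in the row. Push the row by raising $y_i$ to the next larger multiple of $p$.
2. Report each entry of the row for which $y_i$ is now a multiple of $p_{ij}$. Call these reports *regular*.
3. For each column just reported with $\tilde f_j\ge\varepsilon c_j/4$, report all its entries and settle it. Update the residuals and periods it affects. If $w_j$ has become zero, remove its entries from their groups.

In case (c) of a settlement, we round $\hat w_j$ up to a multiple of the power of two lying in $(\varepsilon^2/(32K),\ \varepsilon^2/(16K)]$.

*The operations are permitted.* We claim that at the start of each iteration, for every live column,

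- $\tilde f_j<\varepsilon c_j/4$, and
- for each of its entries, the interval $(y_{ij},y_i]$ contains no multiple of $p_{ij}$.

This holds initially. Every period in the chosen row is a multiple of $p$, so the push may reach a multiple of $p_{ij}$ but cannot pass one. Immediately after the push, therefore, $y_i-y_{ij}\le p_{ij}$ for all entries of live columns. By (4.1) and (4.2),

$$f_j<\varepsilon c_j/4+\varepsilon c_j/8,$$

so (3.1) holds. Parts 2 and 3 of the iteration restore the two claimed properties.

At a settlement $f_j\ge\varepsilon c_j/4$. In case (c) we have $1/K\le\hat w_j<1$. The rounded value is then at most $1$, and it exceeds $\hat w_j$ by a factor of at most $1+\varepsilon^2/16\le1+\varepsilon f_j/(4c_j)$. So the rounding is permitted too. Lemmas 3.1 and 3.2 apply, and the answer is correct as in Theorem 3.3.

*The work.* In part 2, the groups to be reported form a nonempty initial segment of the row's list, because the periods are powers of two. Parts 1 and 2, and the tests in part 3, thus cost $O(1)$ per regular report.

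A settlement that leaves $j$ live changes $w_j$ by a factor between $\frac12$ and $2$. Each period in the column is then halved, doubled or unchanged, and its entry can be regrouped in constant time. Each affected residual is also corrected in constant time. A settlement therefore costs $O(c_j)$.

Each settlement resets an amount $f_j\ge\varepsilon c_j/4$, and the total ever added to the $f_j$ is $F$. Hence

$$\sum_{\text{settlements}}c_j\le4F/\varepsilon. \tag{4.3}$$

By (4.3), at most $N+4F/\varepsilon$ regular reports are the first for their entry since the start or since a settlement of its column. Every other regular report covers a full period, and by (4.1) it adds more than $\varepsilon/16$ to $\tilde f_j$. There are at most $16F/\varepsilon$ of those.

The total work is thus $O(N\log2N+F/\varepsilon)$. Lemma 3.1 gives $F\le4N\varepsilon^{-1}\ln2K$, which proves the stated bound.

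*Size of the numbers.* The $w_j$ lie in $[0,1]$ on the fixed binary grid used for rounding. For integer data, all periods are powers of two between $\varepsilon/(16M)$ and $K$. Each $y_i$ is a multiple of such a power, and is at most $K$ times the number of iterations. The residuals and reported accumulators are sums of products of a bounded number of these quantities and the data. All of them therefore have $O(\log(NUM/\varepsilon))$ bits. The numbers $\hat w_j$ and the output are quotients of numbers of this length. ∎

## 5. Consequences

We first consider exact solutions of $Ax\le b$, with variables unrestricted in sign. For $0<\rho\le1$, call a solution $z$ *$\rho$-stable* if every $x$ with $|x-z|\le\rho|z|$ is a solution. This is the condition

$$Az+\rho|A||z|\le b.$$

**Theorem 5.1.** *In $O(N\rho^{-2}\log2NU)$ operations one can either find $x\in\mathbb R^n$ with $Ax\le b$, or correctly report that there is no $\rho$-stable solution of range at most $U$.*

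**Proof.** Put $B=(A,-A)$. Apply Theorem 4.1 with $\varepsilon=\rho/4$ to

$$\left(B+\tfrac\rho3|B|\right)v\le b-\tfrac\rho3|b|,\qquad v\ge0. \tag{5.1}$$

In absolute value, the coefficients of (5.1) are at most $\frac43$ times those of $(B,b)$. An $\varepsilon$-solution $v=(v',v'')$ therefore satisfies

$$Bv-b+\tfrac\rho3(|B|v+|b|)\le\tfrac\rho4\cdot\tfrac43(|B|v+|b|).$$

Hence $Bv\le b$, and $x=v'-v''$ is an exact solution.

Now let $z$ be $\rho$-stable, with slack $\sigma=b-Az\ge\rho|A||z|$. Since $|b|\le\sigma+|A||z|$, we have $\rho(|A||z|+|b|)\le3\sigma$. So the positive and negative parts of $z$ form a solution of (5.1) with the same range as $z$. If that range is at most $U$, the algorithm cannot fail. ∎

As an example, take Telgen's system

$$-x_1+2^\alpha x_2\le-2^\alpha,\qquad -x_2\le0,$$

on which the classical method with unit relaxation parameter needs at least $2^{2\alpha}$ iterations [20]. The solution $(2^{\alpha+1},0)$ is $\frac12$-stable. Theorem 5.1 solves the system in $O(\alpha)$ operations.

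More generally, the method benefits from any good diagonal scaling without knowing it. Below, $\|\cdot\|$ is the Euclidean norm.

**Corollary 5.2.** *Let $0<\rho\le1$ and $V\ge1$ be given. Suppose that for some unknown $z$ and some unknown positive diagonal matrix $D$, the set $\{x: Ax\le b\}$ contains the ellipsoid $\{z+Du:\|u\|\le\rho\}$. Suppose also that $\|D^{-1}z\|\le1$ and that $(1,d_{11},\dots,d_{nn})$ has range at most $V$. Then an exact solution can be found in $O(N\rho^{-2}\log(2NV/\rho))$ operations.*

**Proof.** Move each $z_j$ away from zero by $\rho d_{jj}/(2\sqrt n)$, and call the result $z'$. Then $\|D^{-1}z'\|\le\frac32$, and $z'+Du$ is feasible for $\|u\|\le\rho/2$. If $|x-z'|\le(\rho/3)|z'|$, then $\|D^{-1}(x-z')\|\le\rho/2$. So $z'$ is $(\rho/3)$-stable. Each $|z'_j|/d_{jj}$ lies between $\rho/(2\sqrt n)$ and $\frac32$, so the solution $z'$ has range at most $3\sqrt n\,V/\rho$. Apply Theorem 5.1. ∎

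If $D$ were known, one could run the classical method in the variables $D^{-1}x$, with the normalized constraints tightened by $\rho$. The bound of Jeroslow [14] would give $\rho^{-2}$ iterations of $O(N)$ operations each. Corollary 5.2 matches this, up to its logarithmic factor, for every such $D$ at once.

For many models the range is bounded automatically. Consider a mixed packing and covering system

$$Px\le\mathbf 1,\qquad Qx\ge\mathbf 1,\qquad x\ge0, \tag{5.2}$$

with $P,Q\ge0$. Variables absent from $P$ can be eliminated, and the others scaled so that each column of $P$ has largest entry $1$. Every solution then has $x\le\mathbf 1$. Raising its small coordinates to $\varepsilon/n$ gives a point of range at most $n/\varepsilon$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Qx\ge\mathbf 1$. Theorem 4.1, applied to this relaxed system, takes $O(N\varepsilon^{-2}\log(N/\varepsilon))$ operations. Apart from the argument of the logarithm, this is Young's bound [22].

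The same reasoning covers constraints with both signs. An example is fractional capacitated facility location with $k$ facilities and nonnegative data:

$$\sum_ix_{ij}\ge1,\qquad 0\le x_{ij}\le t_i\le1,\qquad\sum_jd_jx_{ij}\le u_it_i,$$

together with a budget on the total cost. Setting all variables below $\varepsilon/k$ to zero preserves every constraint, except that the first right-hand side becomes $1-\varepsilon$. The range is then at most $k/\varepsilon$. So in $O(N\varepsilon^{-2}\log(N/\varepsilon))$ operations we either prove infeasibility or satisfy all constraints up to factors $1+O(\varepsilon)$, whatever the demands, capacities and costs.

Finally, the system need not be known in advance. A *tightening* of (2.1) raises one $a_{ij}$, lowers one $b_i$, or appends a row.

**Theorem 5.3.** *Let (2.1) undergo $T$ tightenings, revealed one at a time. Suppose we are given positive integer bounds $c_j$ on the number of positions in column $j$ of $H$ that are ever nonzero, and let $N=\sum c_j$. With*

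$$O\big((N\varepsilon^{-2}\log2NU+T)\log2N\big)$$

*deterministic operations in total, one can maintain $w$ such that $(w_1,\dots,w_n)/w_0$ is an $\varepsilon$-solution of the current system. The algorithm gives up only if the current system has no solution of range at most $U$.*

**Proof.** Run the algorithm of Theorem 4.1 with the given weights, and resume it after each tightening. The proof of Lemma 3.1 does not require the rows to be fixed. A nonnegative solution of the current system satisfies all earlier rows, so Lemma 3.2 applies as well.

Before changing an entry of a live column, report it, and settle the column as in part 3 if $\tilde f_j\ge\varepsilon c_j/4$. Then change the entry, its period and the residual of its row. A new entry receives the mark $y_{ij}=y_i$, and a new row starts with $y_i=0$. These steps preserve (4.2), the two properties claimed after it, and (4.3).

Each changed or new entry causes at most one additional regular report covering less than a full period. Periods may now jump, so we keep the groups of each row in a balanced search tree. This costs a factor $O(\log2N)$. ∎

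Theorem 5.3 applies to (5.2) when the nonzero coefficients stay in $[1/W,W]$. Clipping the coordinates of a solution to $[\varepsilon/(nW),W]$ keeps $Qx\ge\mathbf 1$ and gives $Px\le(1+\varepsilon)\mathbf 1$, so one may take $U=\lceil nW^2/\varepsilon\rceil$ for the relaxed system. Bhattacharya, Kiss and Saranurak [3] obtained nearly linear total time for pure packing or covering, and for mixed systems under updates that enlarge the feasible set. We know of no earlier bound of this kind for mixed systems under tightenings.

## 6. Worst-case behaviour

Let $\varepsilon\le\frac18$, $U\ge4$ and $\beta=1-4\varepsilon$. For even $n$, take $n/2$ disjoint copies of

$$p-\beta q\le\frac{4\varepsilon}U,\qquad q-\beta p\le\frac{4\varepsilon}U,\qquad p\ge\frac1U,\qquad q\ge\frac1U. \tag{6.1}$$

The point with all coordinates $1/U$ is a solution of range $U$.

By a *non-tilted step* on a violated constraint $A_i^{\mathrm T}x\le b_i$ we mean a move $x'=x-DA_i$ with $A_i^{\mathrm T}x'\ge b_i$, so that the hyperplane is not crossed. Here $D$ is a nonnegative diagonal matrix, chosen freely at every step.

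**Theorem 6.1.** *Starting from $(1,\dots,1)$ on this system,*

(i) *any sequence of non-tilted steps needs at least $n\ln(U/2)/(16\varepsilon)$ steps to reach an $\varepsilon$-solution;*

(ii) *the method of Section 2 needs at least $n\ln(U^2/12)/(8\varepsilon^2)$ iterations, for any choice of rows.*

**Proof.** It suffices to count the steps on one copy. In an $\varepsilon$-solution with, say, $p\ge q$, we have $(1-\varepsilon)p\le(1+\varepsilon)(\beta p+4\varepsilon/U)$. This gives $p,q\le2/U$.

(i) Suppose $p,q\ge1/U$, so that only the first two constraints can be violated. A step on the first gives $q'\ge q$ and $p'\ge\beta q'+4\varepsilon/U\ge1/U$. The second is symmetric. So $p,q\ge1/U$ throughout, and each step multiplies $\min\{p,q\}$ by at least $\beta$. Since $\ln(1/\beta)\le8\varepsilon$, each copy needs at least $\ln(U/2)/(8\varepsilon)$ steps.

(ii) By Lemma 3.2 all variables remain live. The first two rows have negative coefficients at $w_0$, so steps on them leave $w_0=1$. If the first row is chosen, then $(1-\varepsilon)p>(1+\varepsilon)(\beta q+4\varepsilon/U)$. Hence $\mu=\varepsilon/(2p)$, and

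$$p'=\frac p{1+\varepsilon/2}\ge(1-\varepsilon)p,\qquad q\le q'=\min\Big\{1,\frac q{1-\mu\beta q}\Big\}\le(1+\varepsilon)q.$$

It follows that $p'>\beta q'+4\varepsilon/U$. The step is therefore non-tilted, and by the proof of (i) the last two rows are never used. The step lowers $p/q$ but leaves it above $\beta$. By symmetry, $\beta\le p/q\le1/\beta$ at all times.

If $q'$ is not truncated at $1$, then $\ln(pq)$ falls by at most

$$\frac\varepsilon2\Big(1-\frac{\beta q}p\Big)\le\frac\varepsilon2(1-\beta^2)\le4\varepsilon^2.$$

Truncation requires $q>1-\varepsilon/2$, and then $pq\ge\beta q^2>\frac25$. No step divides $pq$ by more than $\frac{17}{16}$. So after the last step that starts with $pq>\frac25$ we still have $pq>\frac13$, and no later step is truncated. To reach $pq\le4/U^2$ takes at least $\ln(U^2/12)/(4\varepsilon^2)$ further steps. ∎

By (ii), Theorem 3.3 is sharp up to a constant factor when $U\ge\max\{4,n\}$. Taking $\varepsilon=2^{-\alpha}$ in (i) shows that no choice of diagonal metrics makes such steps polynomial in the length of the data, even with two variables per constraint.

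There is also a known barrier at the exponent $2$. Consider a convex subset of the unit ball that contains a ball of radius $\rho$, where $\exp(-n^{o(1)})\le\rho\le n^{-1/2}$. Blanchard [4] proved that a deterministic method with $n^{1+o(1)}$ bits of memory needs $\rho^{-2+o(1)}$ calls to a separation oracle, in the worst case, to find a point of it. This does not restrict algorithms that can read the whole matrix.

Packing and covering systems can be solved to fixed accuracy in polylogarithmic parallel time [16,21]. The general problem is unlikely to share this property.

**Theorem 6.2.** *The task in Theorem 4.1 is P-hard already for $\varepsilon=\frac12$ and $U=1$.*

**Proof.** Evaluating a monotone Boolean circuit is P-complete [12]. Give each gate and input a variable $x_g\ge0$. For a gate $g$ with inputs $a,a'$, impose $x_g\le x_a+x_{a'}$ if it is an OR gate, and $x_g\le x_a$, $x_g\le x_{a'}$ if it is an AND gate. Impose $x_g\le0$ for each false input and $x_g\ge1$ for the output.

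If the output is true, the truth values form a solution of range $1$. In any $\varepsilon$-solution, induction shows that the variables of false gates are zero, while the output variable is positive. So if the output is false, there is no $\varepsilon$-solution. ∎

## 7. Conclusion

Non-tilted ellipsoids do not give a polynomial relaxation method of the kind considered in Section 6, but they remove the exponential cost of bad scaling. For any sign pattern the work is proportional to the number of nonzero coefficients, times $\varepsilon^{-2}\log2NU$. The matrix is never factorized, and new constraints are absorbed as they arrive.

We leave three questions open. The first is whether $\varepsilon^{-2}$ can be replaced by $\varepsilon^{-1}$ when the matrix is given explicitly. The second concerns variables unrestricted in sign, for which Theorem 5.1 needs a stable solution. Without one, writing $x=x'-x''$ in Theorem 4.1 bounds the error in terms of $|A|(x'+x'')$, which may be much larger than $|A||x|$. The third is whether a fast parallel version exists once a small absolute tolerance is allowed, since the proof of Theorem 6.2 depends on exact zeros.
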